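# Exact local Bayesian inference in a linear neuron: acceleration and a solvable learning curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

A synapse sees its own input, a shared error signal, and little else. Aitchison et al. proposed that each synapse performs Bayesian inference from this local data, and left the theory of such inference open. The obstacle is that each synapse's data depend on every other synapse's inferences. Here we analyze the exact process for a linear neuron with linear feedback. For a fixed target and inputs independent across time, we prove that local inference accelerates learning. Under moment conditions alone, the cumulative squared output error of the mean weights is at most $n\sigma^2\lambda_{\min}^{-1/2}\log T+O(1)$, where $n$ is the number of synapses, $\sigma^2$ the noise variance, and $\lambda_{\min}$ the least eigenvalue of the normalized input second moments. In a Gaussian continuous-time version, every delta rule with a shared deterministic schedule pays order $1/\lambda_{\min}$. For statistically homogeneous inputs we solve that version exactly: the learning curve is the mass distribution of a Krein string with an explicit Weyl function. This gives the exact asymptotic error and a sharp transition, beyond which the rescaled error oscillates forever. In the same setting we obtain exact time averages for targets that follow a random walk.

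## 1 Introduction

Learning in the brain is carried out by parts that cannot see one another. A neuron's error depends on thousands of synapses, yet each of them knows only its own input, its own weight, and whatever feedback reaches the whole cell. An ideal observer would maintain a joint posterior over all the weights. No synapse is in a position to do that.

Aitchison et al. [1] proposed an alternative: each synapse computes the posterior over its own target weight, given only the data it has. They regard this step as possibly their main theoretical contribution, and they point out that its properties are not understood. To obtain a learning rule, they treated the contribution of the other synapses as independent noise.

When inputs are correlated, that contribution is not independent noise. If synapse 2 corrects its weight, it removes part of the error from which synapse 1 was learning. So synapse 1 must infer what synapse 2 has inferred, which depends on what synapse 2 has inferred about synapse 1, and so on without end. Later work judged the dynamics of the other weights intractable and replaced them with a surrogate [2].

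Here we keep the regress, for a linear neuron with linear feedback. We first show that, for a fixed target, it produces the square-root speedup usually associated with momentum methods. We then turn to a Gaussian model with homogeneous inputs, where the regress can be solved exactly for any number of synapses.

## 2 Results

We start from the linear feedback model of [1], with a fixed target. A neuron has $n$ synapses, with weights $w_t$ and target weights $w^*$. At step $t$ it receives input $x_t$, and every synapse sees the feedback

$$f_t=\delta_t+\xi_t,\qquad \delta_t=x_t\cdot(w^*-w_t). \tag{1}$$

The target has any prior with finite second moments. The inputs are i.i.d. in time, with finite fourth moments and invertible $\Sigma=\mathbb E[xx^\top]$. The noise is i.i.d. with mean zero and variance $\sigma^2$. Target, inputs and noise are independent. This covers log-normal weights and spikes with unequal rates, correlated across synapses. We rescale each input and its weight so that $\Sigma_{ii}=1$.

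The data of synapse $i$ are $\mathcal D_i(t)=\{x_{s,i},w_{s,i},f_s:s\le t\}$. It computes the exact posterior of $w_i^*$, whose mean is

$$\mu_{t,i}=\mathbb E[w_i^*\mid \mathcal D_i(t-1)]. \tag{2}$$

Either $w_t=\mu_t$, or each $w_{t,i}$ is drawn independently from its posterior (the Synaptic Sampling of [1]). Expectations are taken under the true law, in which all synapses behave this way, so the process is defined by induction on $t$.

With $e_t=w^*-\mu_t$, we measure performance by

$$C_t=\tfrac1n\,\mathbb E|e_t|^2,\qquad k_t=\tfrac1n\,\mathbb E[e_t\cdot\Sigma e_t]. \tag{3}$$

The first is the average posterior variance. The second is the output error of the mean weights, per synapse. Indeed, $\mathbb E\delta_t^2$ equals $nk_t$ without sampling and $n(k_t+C_t)$ with it.

Write $\langle\cdot\rangle$ for the average over the eigenvalues $\lambda$ of $\Sigma$, so that $\langle\lambda\rangle=1$, and define

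$$m(z)=\Big\langle\frac{\lambda}{\lambda+z}\Big\rangle,\qquad c=\min_{0<\theta<\lambda_{\min}}\frac{m(-\theta)}{4\theta}. \tag{4}$$

The constant $c$ has a classical meaning. The delta rule with learning rate $1/(2\theta t)$ has asymptotic weight variance $\sigma^2m(-\theta)/(4\theta t)$, so $c$ describes the best tuned rule of that form. Bounding each term of $m(-\theta)/(4\theta)$ from below, and trying $\theta=\lambda_{\min}/2$, gives

$$\max\Big\{\langle1/\lambda\rangle,\ \frac1{4\lambda_{\min}}\Big\}\le c\le\frac1{\lambda_{\min}}, \tag{5}$$

with $c=\langle1/\lambda\rangle$ only for $\Sigma=I$. Finally, let $\beta$ be the least constant such that $\mathbb E[(u\cdot x)^2(v\cdot x)^2]\le\beta\,(u\cdot\Sigma u)(v\cdot\Sigma v)$ for all $u,v$. For centered Gaussian inputs, $\beta=3$.

**Theorem 1 (acceleration).** *In the model above:*

*(a) With or without sampling,*

$$\sum_{t\le T}C_t\le c\,\sigma^2\log T+O(1),\qquad \sum_{t\le T}k_t\le\sqrt c\;\sigma^2\log T+O(1). \tag{6}$$

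*The $O(1)$ terms depend on the model but not on $T$.*

*(b) If $\sigma=0$ and $w_t=\mu_t$, then*

$$C_{T+1}\le A^2C_1\,e^{-2(T-1)/A},\qquad A=\beta n\sqrt{6/\lambda_{\min}}. \tag{7}$$

For the independent spike trains of [1], with rates $\nu_i$ and time step $\Delta t$, we have $\lambda_{\min}\ge1-\max_i\nu_i\Delta t$. At low rates $c$ is then close to 1, the constant of ordinary least squares. The new feature is the square root, which matters when inputs are strongly correlated.

To see whether these constants are the true ones, we pass to a Gaussian *diffusion model*. Let $Y_i$ stand for the running sum of $x_if$, choose units in which $\sigma=1$, and allow the target to drift:

$$\begin{aligned} dY&=\Sigma(w^*-w)\,dt+\Sigma^{1/2}dB,\qquad dw^*=-\gamma w^*dt+\sqrt q\,dB',\\ w_i(t)&=\mathbb E[w_i^*(t)\mid Y_i(s),\,s\le t].\end{aligned} \tag{8}$$

Here $q,\gamma\ge0$, $Y(0)=0$, and $w^*(0)\sim\mathcal N(0,C_0I)$ with $C_0>0$. The standard Brownian motions $B,B'$ are independent of each other and of $w^*(0)$. A fixed target means $q=\gamma=0$. We take Eq. (8) as a model in its own right and do not derive it as a limit of Eq. (1). We define $C(t)$ and $k(t)$ by Eq. (3) with $e=w^*-w$, and write $S(T)=\int_0^Tk\,dt$ for the cumulative error.

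**Proposition 2.** *Equation (8) has exactly one solution that is causal and linear in $(w^*(0),B,B')$. For a fixed target it satisfies Eq. (6), with integrals in place of sums. By contrast, for a fixed target, every delta rule $dw=\eta(t)\,dY$, $w(0)=0$, with a deterministic scalar schedule has*

$$\limsup_{T\to\infty}\frac{S(T)}{\log T}\ge\frac1{4\lambda_{\min}}. \tag{9}$$

*For $\eta=1/(t+1/C_0)$ and $\lambda_{\min}<1/2$, the cumulative error is at least of order $T^{1-2\lambda_{\min}}$.*

The last schedule is what the approximate rule of [1, Eq. 4] becomes in this model. Exact local inference can therefore be far better than its standard approximation.

We call the inputs *homogeneous* if every power of $\Sigma$ has constant diagonal. Examples include any pair of synapses, exchangeable inputs, and translation-invariant inputs on a ring or torus. For such inputs $k$ is also the learning rate: it multiplies the unpredicted part of $dY_i$ in the update of $w_i$ (Sec. M1.2).

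The exact solution uses the spectral theory of a vibrating string. Give the half-line $t\ge0$ the mass density $k(t)^2$. For $L>0$, let $\varphi$ be the bounded solution of

$$\varphi''=L\,k(t)^2\varphi,\qquad\varphi(0)=1. \tag{10}$$

The *Weyl function* of the string is $H(L)=-\varphi'(0)$. Krein's theorem says that $H$ determines the mass distribution uniquely [3, 4].

**Theorem 3 (exact solution).** *Consider the diffusion model with homogeneous inputs. For every $z>0$, the solution of*

$$p'=q-2\gamma p+zp^2-\frac{k(t)^2}{m(z)},\qquad p(0)=C_0, \tag{11}$$

*exists for all time and satisfies*

$$\frac{\lambda_{\min}}{\lambda_{\min}+z}\,C(t)\le m(z)\,p(t)\le C(t). \tag{12}$$

*For a fixed target, $C(t)=C_0-\int_0^tk^2$, and $k^2$ is the density of the unique string with*

$$H\big(z/m(z)\big)=C_0\,z\qquad\text{for all }z>0. \tag{13}$$

*In that case, at every time, $C_0-C(t)$ is at least one quarter of the variance per weight explained by the joint posterior.*

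For $\Sigma=I$, Eq. (13) returns the Kalman filter, $k=1/(t+1/C_0)$. In general $H$ is algebraic. Let $J$ be the closure of the set of real $L$ at which $H$, continued through the upper half-plane, is not real. This is a finite union of intervals, one of them a half-line, and its right endpoint is $-1/(4c)$. Let $M$ be its *Martin function*: the continuous function on $\mathbb C$ that vanishes on $J$, is positive and harmonic elsewhere, and satisfies $M(L)\sim\sqrt L$ as $L\to+\infty$. Equation (S.29) gives it explicitly.

**Theorem 4 (long-time behavior).** *In the diffusion model with homogeneous inputs and a fixed target,*

$$\lim_{T\to\infty}\frac{S(T)}{\log T}=\kappa\equiv\frac1{2M(0)}. \tag{14}$$

*Consider the condition*

$$\Big\langle\frac{\theta^2}{(\lambda-\theta)^2}\Big\rangle\ge1\qquad\text{for all }\theta>\lambda_{\min}. \tag{15}$$

*(a) If it holds, then $\kappa=\sqrt c$, $\ t\,k(t)\to\sqrt c$, and $t\,C(t)\to c$.*

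*(b) If it fails, then $\kappa<\sqrt c$, and neither $t\,k(t)$ nor $t\,C(t)$ converges, although both stay bounded.*

Thus both constants in Eq. (6) are attained in the diffusion model, and this happens for arbitrarily small $\lambda_{\min}$ (Sec. S4.4). Under Eq. (15), local Bayesian synapses end up knowing their weights exactly as well as the best tuned $1/t$ delta rule. The joint posterior has $tC\to\langle1/\lambda\rangle$ and $tk\to1$, so under Eq. (15) locality has a strict cost unless $\Sigma=I$.

Case (b) is unexpected, because nothing in the environment oscillates. It occurs already for two synapses, once their input correlation exceeds about 0.85 in magnitude.

Equation (11) also covers drifting targets. We write an overline for the limit of the time average over $[0,T]$.

**Theorem 5 (drift).** *Consider the diffusion model with homogeneous inputs and $q>0$.*

*(a) If $\gamma=0$, then*

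$$\overline{k^2}=q,\qquad\overline{C^2}=q\,\langle1/\lambda\rangle. \tag{16}$$

*(b) If $\gamma>0$, the upper limit of the time average of $C$ is at most*

$$C_\infty=\frac1{2\gamma}\Big[q-\max_{z>0}\,m(z)\Big(q-\frac{\gamma^2}z\Big)\Big]. \tag{17}$$

*If $C(t)$ converges, its limit is $C_\infty$.*

## 3 Discussion

Our results separate two predictions of [1]. Restore the input power $\nu$ and the noise $\sigma$ in Theorem 5(a). The root-mean-square learning rate is then $\sqrt{q/\nu}/\sigma$, so the inverse square root dependence on input rate survives any homogeneous correlation. The ratio of learning rate to posterior variance does change: in root mean square it falls by the factor $\langle1/\lambda\rangle^{1/2}$. If PSP variance reports posterior variance, then at equal plasticity, synapses with more redundant inputs should be noisier.

Within neuroscience, the closest earlier studies use approximate filters. These have a full or diagonal covariance [5], or allow temporally correlated feedback [6]. Aitchison [2] identified the motion of the other weights as the central difficulty. He modeled it as an Ornstein–Uhlenbeck process and added momentum separately. Theorem 1 shows that, for a linear neuron, exact inference supplies the speedup by itself.

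In learning theory, Bayesian online learning has been studied through projection onto a tractable family [7, 8]. Coordinatewise posterior means are known to be optimal among first-order methods for large i.i.d. random matrices and a fixed number of iterations [9]. The nearest ancestor of Theorem 1 is deterministic. Projecting the minimizer of a quadratic onto the span of past gradients gives a momentum method governed by orthogonal polynomials [10, 11], and our string plays the role of those polynomials. Tuned stochastic momentum methods attain rates like Eq. (7) [12], so what is new there is that local inference attains such a rate. Iterate averaging [13] reaches the joint posterior's accuracy, but the averaged weights are not the ones generating the feedback.

Economists know the regress as forecasting the forecasts of others [14]. Stationary examples have been solved in the frequency domain [15], and Babichenko [16] characterizes finite-player Gaussian equilibria through a deterministic fixed point. We know of no earlier explicit solution like Eq. (13).

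Several questions remain open. We have not treated cerebellar or reinforcement feedback, or temporally correlated inputs. The exact solution needs homogeneity, and sharpness is proved only in the diffusion model. Our drift acts on weights rather than log weights, and we have not shown that $C(t)$ converges under drift.

Finally, exact inference assumes that a synapse knows the model and remembers its history. Without sampling, the proof of Theorem 1 applies unchanged to the best *affine* estimate of $w_i^*$ from past values of $x_if$. A delta rule with a suitable memory kernel therefore has the same guarantee. How many molecular states such a kernel needs is a natural next question.

## References

[1] L. Aitchison, J. Jegminat, J. A. Menendez, J.-P. Pfister, A. Pouget and P. E. Latham. "Synaptic plasticity as Bayesian inference". *Nature Neuroscience* 24 (2021), pp. 565–571.

[2] L. Aitchison. "Bayesian filtering unifies adaptive and non-adaptive neural network optimization methods". *NeurIPS* (2020).

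[3] I. S. Kac and M. G. Krein. "On the spectral functions of the string". *AMS Translations* (2) 103 (1974), pp. 19–102.

[4] R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*. 2nd ed. De Gruyter, 2012.

[5] J. Jegminat and J.-P. Pfister. "Learning as filtering: implications for spike-based plasticity". arXiv:2008.03198.

[6] A. D. Antrobus and P. E. Latham. "Synaptic plasticity with correlated feedback: knowing how much to learn". *Conference on Cognitive Computational Neuroscience* (2019).

[7] M. Opper. "A Bayesian approach to on-line learning". In *On-Line Learning in Neural Networks*. Cambridge University Press, 1998.

[8] A. Manoel, F. Krzakala, E. W. Tramel and L. Zdeborová. "Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing". arXiv:1706.00705.

[9] M. Celentano, A. Montanari and Y. Wu. "The estimation error of general first order methods". *COLT* (2020).

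[10] B. Goujaud, A. Taylor and A. Dieuleveut. "Quadratic minimization: from conjugate gradient to an adaptive Heavy-ball method with Polyak step-sizes". arXiv:2210.06367.

[11] F. Pedregosa and D. Scieur. "Acceleration through spectral density estimation". *ICML* (2020).

[12] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. "Accelerating stochastic gradient descent for least squares regression". *COLT* (2018).

[13] B. T. Polyak and A. B. Juditsky. "Acceleration of stochastic approximation by averaging". *SIAM Journal on Control and Optimization* 30 (1992), pp. 838–855.

[14] R. M. Townsend. "Forecasting the forecasts of others". *Journal of Political Economy* 91 (1983), pp. 546–588.

[15] K. Kasa. "Forecasting the forecasts of others in the frequency domain". *Review of Economic Dynamics* 3 (2000), pp. 726–756.

[16] S. Babichenko. "Forecasting and manipulating the forecasts of others". arXiv:2603.12140.

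[17] R. S. Liptser and A. N. Shiryaev. *Statistics of Random Processes I*. 2nd ed. Springer, 2001.

[18] H. Widom. "Extremal polynomials associated with a system of curves in the complex plane". *Advances in Mathematics* 3 (1969), pp. 127–232.

[19] B. Eichinger and M. Lukić. "Stahl–Totik regularity for continuum Schrödinger operators". arXiv:2001.00875.

[20] J. W. Silverstein and S.-I. Choi. "Analysis of the limiting spectral distribution of large dimensional random matrices". *Journal of Multivariate Analysis* 54 (1995), pp. 295–309.

# Methods

We record the basic properties of the two models (Sec. M1), prove acceleration (Sec. M2), and derive the exact solution (Sec. M3). The letter $K$ denotes a constant whose value may change from line to line.

## M1 Description of the models

### M1.1 The discrete model

Let $g_t=x_tf_t$. Given $w^*$ and everything before step $t$, the mean of $w_t$ is $\mu_t$. Hence $g_t=\Sigma e_t+\varepsilon_t$, where $\varepsilon_t$ has conditional mean zero. The definition of $\beta$ gives

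$$\mathbb E[\varepsilon_t\varepsilon_t^\top]\preceq\mathbb E[g_tg_t^\top]\preceq v_t\Sigma,\qquad v_t\equiv\sigma^2+\beta\,\mathbb E\delta_t^2\le\sigma^2+KC_t. \tag{M.18}$$

Each $e_{t,i}$ is orthogonal to every square-integrable function of $\mathcal D_i(t-1)$. Summing over $i$, we obtain

$$\mathbb E[e_t\cdot g_s]=0\quad(s<t),\qquad\mathbb E[e_t\cdot e_s]=nC_t\quad(s\le t). \tag{M.19}$$

In particular $\mathbb E|e_t-e_{t+1}|^2=n\Delta_t$, where $\Delta_t=C_t-C_{t+1}\ge0$. Since $nk_t=\mathbb E[e_t\cdot g_t]=\mathbb E[(e_t-e_{t+1})\cdot g_t]$, the Cauchy–Schwarz inequality gives

$$k_t^2\le v_t\Delta_t. \tag{M.20}$$

### M1.2 The diffusion model

**Existence and uniqueness.** Let $\mathcal H_t$ be the closed linear span of the coordinates of $w^*(0)$, $B(s)$ and $B'(s)$ for $s\le t$, with the $L^2$ norm. Call a measurable process $w$ *admissible* if $w_i(t)\in\mathcal H_t$ and $\|w_i(t)\|\le\|w_i^*(t)\|$. Every causal linear solution is admissible.

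An admissible $w$ defines $h=\Sigma(w^*-w)$ and $Y$. Let $\Phi(w)$ be the resulting vector of local conditional expectations, which is again admissible. On a fixed interval $[0,T]$ we have $\|h_i(s)\|\le K$, uniformly in $w$.

For $t\le T$, define $\mathcal Ya=\int_0^ta\,dY_i$ on $L^2[0,t]$. The process $b_i=(\Sigma^{1/2}B)_i$ is a standard Brownian motion. The projection of $h_i(s)$ onto its Wiener integrals has the form $\int_0^sV(s,u)\,db_i(u)$, with $\int V(s,u)^2du\le K^2$. The projection of $\mathcal Ya$ is then $\int(a+V^*a)\,db_i$.

Gronwall's inequality bounds the inverse of the Volterra operator $I+V$ by $\sqrt2e^{K^2T}$. Therefore $\|\mathcal Ya\|\ge\epsilon\|a\|$, with $\epsilon>0$ independent of $w$ and $t$. The range of $\mathcal Y$ is closed, and $\Phi(w)_i(t)$ is the projection of $w_i^*(t)$ onto it.

For two admissible processes, $\|\mathcal Y-\tilde{\mathcal Y}\|^2\le\int_0^t\|h_i-\tilde h_i\|^2$. The projections onto the two ranges differ in norm by at most $2\|\mathcal Y-\tilde{\mathcal Y}\|/\epsilon$. Consequently

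$$\mathbb E|\Phi(w)(t)-\Phi(\tilde w)(t)|^2\le K\int_0^t\mathbb E|w-\tilde w|^2\,ds,$$

and Picard iteration converges to a unique fixed point.

**Filtering.** We use the following Gaussian case of the filtering equation [17, Thm. 8.1]. Let $dX=a\,dt+dU$ and $dZ=o\,dt+dN$ be scalar, adapted and jointly Gaussian, with $a$ and $o$ locally bounded in $L^2$. Let $U,N$ be Wiener integrals with locally bounded deterministic covariation rates $r_{UU},r_{UN}$ and constant $r_{NN}>0$. With hats denoting conditional expectation given the past of $Z$,

$$d\hat X=\hat a\,dt+\frac{\mathrm{Cov}(X,o\mid Z)+r_{UN}}{r_{NN}}\,(dZ-\hat o\,dt),$$

and $dZ-\hat o\,dt$ is a Brownian increment of rate $r_{NN}$. Subtracting $\mathbb E\hat X^2$ from $\mathbb EX^2$ gives

$$\frac d{dt}\mathrm{Var}(X\mid Z)=2\,\mathrm{Cov}(X,a\mid Z)+r_{UU}-\frac{(\mathrm{Cov}(X,o\mid Z)+r_{UN})^2}{r_{NN}}. \tag{M.21}$$

Apply this with $X=w_i^*$ and $Z=Y_i$. Writing $\hat h_i$ for the conditional expectation of $h_i$ given the past of $Y_i$, and $k_i=\mathbb E[e_ih_i]$, we have

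$$dw_i=-\gamma w_i\,dt+k_i\,(dY_i-\hat h_i\,dt),\qquad C'=q-2\gamma C-\frac1n\sum_ik_i^2. \tag{M.22}$$

The average of the $k_i$ is $k$.

**Homogeneous inputs.** Let $\mathcal K$ be the closed span of the vectors $P(\Sigma)u$, where $P$ is a polynomial and $u$ is $w^*(0)$, $B(s)$ or $B'(s)$. The cross-covariance of any two members of $\mathcal K$ is a polynomial in $\Sigma$, and so has constant diagonal. Thus, for $a,b\in\mathcal K$, a positive function $F$, and any $i$,

$$(a,b)_F\equiv\tfrac1n\mathbb E[a\cdot F(\Sigma)b]=\mathbb E\big[(F(\Sigma)^{1/2}a)_i\,(F(\Sigma)^{1/2}b)_i\big]. \tag{M.23}$$

Let $\mathcal L_t$ be the closed span of the vectors $Y(s)$, $s\le t$, with scalar coefficients. If $w$ takes values in $\mathcal K$, so does $Y$. By Eq. (M.23), the vector of local conditional expectations of any $a\in\mathcal K$ is then its $(\cdot,\cdot)_1$-projection onto $\mathcal L_t$. So $\Phi$ preserves $\mathcal K$, and iterating from $w=0$ shows that the solution lies in $\mathcal K$. It follows that $k_i=k$ for all $i$, and that $\hat h(t)\in\mathcal L_t$.

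## M2 Acceleration

### M2.1 An inequality for time-averaged errors

The idea is to apply Eq. (M.19) to all pairs of times at once. Take any real numbers $\chi_1,\dots,\chi_T$, and set $X=\sum\chi_te_t$ and $N=\sum\chi_t\varepsilon_t$.

Multiply the first identity in Eq. (M.19) by $2\chi_s\chi_t$ and sum over $s<t$. Because $\Sigma$ is symmetric and $\mathbb E[e_t\cdot\varepsilon_s]=0$ for $s\ge t$, the result is

$$\mathbb E[X\cdot\Sigma X+2X\cdot N]=n\sum_t\chi_t^2k_t.$$

For $0<\theta<\lambda_{\min}$, completing the square gives

$$X\cdot\Sigma X+2X\cdot N\ge\theta|X|^2-N\cdot(\Sigma-\theta)^{-1}N.$$

Now take expectations, using Eq. (M.19) for $|X|^2$ and Eq. (M.18) for the orthogonal terms of $N$. We obtain

$$\theta\sum_{s,t}\chi_s\chi_t\,C_{\max(s,t)}\le\sum_t\chi_t^2\big(k_t+m(-\theta)\,v_t\big). \tag{M.24}$$

### M2.2 Proof of Theorem 1

For part (a), choose the minimizing $\theta$ in Eq. (4). Since $k_t\le\lambda_{\max}C_t$, Eq. (M.24) becomes

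$$\sum_{s,t}\chi_s\chi_tC_{\max(s,t)}\le\sum_t\chi_t^2\,(4c\sigma^2+KC_t).$$

The choice $\chi_t=1$ gives $\sum_{t\le T}(2t-1-K)C_t\le4c\sigma^2T$. Since $C_t$ is nonincreasing, $C_T=O(1/T)$.

Next choose $\chi_t=t^{-1/2}$. The coefficient of $C_t$ on the left is at least $4-4t^{-1/2}$. As $\sum t^{-1/2}C_t$ converges, this proves the first bound in Eq. (6).

By Eq. (M.20) and Cauchy–Schwarz,

$$\Big(\sum_{t\le T}k_t\Big)^2\le\sum_{t\le T}t\Delta_t\ \sum_{t\le T}\frac{v_t}t\le\Big(\sum_{t\le T}C_t\Big)\big(\sigma^2\log T+O(1)\big),$$

which proves the second bound.

For part (b), we have $v_t=\beta nk_t$, so Eq. (M.20) gives $k_t\le\beta n\Delta_t$. Take $\theta=\lambda_{\min}/2$, for which $m(-\theta)\le2$, and note that $\beta\ge1$. With $\Psi_t=\sum_{s\le t}\chi_s$, Eq. (M.24) implies

$$C_{T+1}\Psi_T^2+\sum_{t\le T}\Delta_t\Psi_t^2\le A^2\sum_{t\le T}\Delta_t\chi_t^2.$$

Choose $\Psi_t=(1-1/A)^{1-t}$. Then $\chi_1=1$, and $A\chi_t=\Psi_t$ for $t\ge2$. The terms with $t\ge2$ cancel, leaving $C_{T+1}\Psi_T^2\le A^2C_1$. This gives Eq. (7). ∎

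### M2.3 Proof of Proposition 2

Existence and uniqueness were shown in Sec. M1.2. For a fixed target, put $X=\int\chi e\,dt$ and $N=\int\chi\,\Sigma^{1/2}dB$. Multiply the identity $\mathbb E[e(t)\cdot\int_0^t\chi\,dY]=0$ by $2\chi(t)$ and integrate. This gives $\mathbb E[X\cdot\Sigma X+2X\cdot N]=0$, and completing the square yields

$$\iint\chi(s)\chi(t)\,C(\max(s,t))\,ds\,dt\le4c\int\chi^2.$$

Taking $\chi=1$ on $[0,T]$ gives $C(T)\le4c/T$. Taking $\chi=t^{-1/2}$ on $[1,T]$ then gives $\int_0^TC\le c\log T+O(1)$. By Eq. (M.22), $k^2\le-C'$, so

$$\int_1^Tt\,k^2\,dt\le c\log T+O(1). \tag{M.25}$$

Cauchy–Schwarz gives $S(T)\le\sqrt c\log T+O(1)$.

Under a delta rule, the error variance $D$ along an eigenvector with eigenvalue $\lambda$ satisfies $D'=-2\eta\lambda D+\eta^2\lambda$, with $D(0)=C_0$. Hence $D(T)\ge C_0\exp(-2\lambda\int_0^T\eta)$. Since $k=\langle\lambda D\rangle$, this proves the claim about $\eta=1/(t+1/C_0)$.

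For Eq. (9) we may assume the upper limit is finite. Then $Tk(T)$ is bounded along some sequence $T\to\infty$. At large such times, every $D(T)$ is at most $C_0$, and

$$\int_0^T\eta\ge\frac{\log T}{2\lambda_{\min}}-O(1).$$

Dividing the equation for $D$ by $\lambda D$ and integrating gives $\int\eta^2/D\le2\int\eta$. By Cauchy–Schwarz, $\int D\ge\frac12\int\eta$. Because $\langle\lambda\rangle=1$, we conclude that $S(T)\ge\frac12\int_0^T\eta$. ∎

## M3 The exact solution

Itô's formula and Eq. (M.22) give

$$k'=q-2\gamma k+\langle\lambda^2\rangle k^2-2k\,\Pi_1,\qquad\Pi_1\equiv(h-\hat h,h-\hat h)_1\le\lambda_{\max}k. \tag{M.26}$$

The regress enters through $\Pi_1$, a synapse's error in predicting its own feedback. We eliminate it by introducing a fictitious observer, who filters the same signal after the eigenmodes have been reweighted.

Fix $z>0$ and let $F(\lambda)=1/(\lambda+z)$. Let $\Xi$ be the $(\cdot,\cdot)_F$-projection of $h$ onto $\mathcal L_t$, and let $\Pi=(h-\Xi,h-\Xi)_F$. By Eq. (M.23), $\Pi$ is the conditional variance of $X=(F(\Sigma)^{1/2}h)_1$ given the past of $Z=(F(\Sigma)^{1/2}Y)_1$. The signal evolves as

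$$dh=-\gamma h\,dt-k\Sigma(h-\hat h)\,dt+\sqrt q\,\Sigma\,dB'-k\Sigma^{3/2}dB.$$

Put $m_j=\langle\lambda^jF\rangle$. Then $m_1=m$, $m_2=1-zm$, and $m_3=\langle\lambda^2\rangle-zm_2$. Equation (M.21) applies with $o=X$, $r_{NN}=m$, $r_{UN}=-km_2$ and $r_{UU}=qm_2+k^2m_3$. It gives

$$\Pi'=-2\gamma\Pi-2k\,\big(h-\Xi,\Sigma(h-\hat h)\big)_F+qm_2+k^2m_3-\frac{(\Pi-km_2)^2}m. \tag{M.27}$$

The weight $F$ was chosen so that $\Sigma F(\Sigma)=I-zF(\Sigma)$. Both $\Xi$ and $\hat h$ lie in $\mathcal L_t$, and they are the projections of $h$ in the two inner products. Therefore

$$\big(h-\Xi,\Sigma(h-\hat h)\big)_F=(h-\Xi,h-\hat h)_1-z\,(h-\Xi,h-\hat h)_F=\Pi_1-z\Pi.$$

When we subtract Eq. (M.27) from Eq. (M.26), the unknown $\Pi_1$ cancels. With $\mathcal V=k-\Pi$,

$$\begin{aligned}\mathcal V'&=-2\gamma\mathcal V+qzm+zk^2(1-zm)-2kz(k-\mathcal V)+\frac{(kzm-\mathcal V)^2}m\\&=-2\gamma\mathcal V+qzm+\frac{\mathcal V^2}m-zk^2.\end{aligned}$$

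Also $\mathcal V(0)=C_0(1-m_2)=C_0zm$. So $p=\mathcal V/(zm)$ solves Eq. (11) for all time.

To bound it, use first $\Pi\le(h,h)_F$. Next, completing the square and using $(e,\Xi)_1=0$,

$$\Pi\ge2(e,h-\Xi)_1-(e,(\Sigma+z)e)_1=k-zC.$$

Together these give

$$z\,(e,\Sigma e)_F\le\mathcal V\le zC, \tag{M.28}$$

which implies Eq. (12).

Now let the target be fixed, so that $C'=-k^2$. By Eq. (11), the function $\varphi=\exp(-z\int_0^tp)$ solves Eq. (10) with $L=z/m(z)$. It is positive and decreasing, so it is the bounded solution, and $-\varphi'(0)=C_0z$. This is Eq. (13). The map $z\mapsto z/m(z)$ is a bijection of $(0,\infty)$, so $H$ is determined, and with it the string.

For the last claim, convexity gives $-\varphi'(t)\le1/t$. Hence

$$C_0z=-\varphi'(t)+L\int_0^tk^2\varphi\le\frac1t+L\,(C_0-C(t)).$$

At $z=2/(C_0t)$ this reads $C_0-C(t)\ge C_0m(z)/2\ge C_0m(z/2)/4$. The joint posterior has covariance $(C_0^{-1}I+t\Sigma)^{-1}$, so the variance it explains per weight is $C_0m(z/2)$. This proves Theorem 3. ∎

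# Supplementary Math Note

This note extracts the long-time behavior of the string (Sec. S4) and treats drifting targets (Sec. S5). Inputs are homogeneous throughout.

## S4 Long-time behavior for a fixed target

The growth estimates below adapt standard arguments for orthogonal polynomials and Schrödinger operators [18, 19]. The test for gaps follows the pattern of [20].

From $C'=-k^2$ and $\lambda_{\min}C\le k\le\lambda_{\max}C$, we have $k>0$ and $k=O(1/t)$. Equation (M.26) gives $|k'|\le Kk^2$. So $tk(t)$ is bounded and Lipschitz in $\log t$, and $S(t)=O(\log t)$.

We use two standard facts [3, 4]. First, $\varphi(t,L)$ and $H(L)$ extend analytically to $L\notin(-\infty,0]$, where

$$\int_t^\infty\big(|\varphi'|^2+Lk^2|\varphi|^2\big)=-\varphi'(t)\,\overline{\varphi(t)}.$$

We call this the energy identity. Second, suppose a function is analytic off $(-\infty,0]$, nonnegative on $(0,\infty)$, and has nonpositive imaginary part in the upper half-plane. Then it is a *Stieltjes function*: it equals $a+\int(L-\ell)^{-1}\nu(d\ell)$, with $a\ge0$ and $\nu$ a positive measure on $(-\infty,0]$.

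### S4.1 The spectrum

Put $\psi(z)=z/m(z)$ and $\zeta=H/C_0$. By the energy identity, $\zeta$ maps the upper half-plane into itself. By Eq. (13) and analytic continuation, $\psi(\zeta(L))=L$.

Clearing denominators gives a monic polynomial equation for $\zeta$. So $\zeta$ extends continuously to the real axis, has finitely many algebraic branch points, and is asymptotic to $\sqrt L$ at infinity. Between branch points it is either always real or never real. Thus $J$ is a finite union of intervals, including a half-line, and $\zeta$ is analytic on $\Omega=\mathbb C\setminus J$.

Let $Q(\theta)$ denote the left side of Eq. (15). Differentiation gives

$$\psi'(-\theta)=\frac{1-Q(\theta)}{m(-\theta)^2}.$$

On $(0,\lambda_{\min})$, $Q$ increases from 0 to $\infty$ with positive derivative. It equals 1 at the minimizer $\theta_*$ in Eq. (4). So $\zeta$ maps $(L_c,\infty)$ onto $(-\theta_*,\infty)$, where $L_c=\psi(-\theta_*)=-1/(4c)$, and it has a square-root branch point at $L_c$. Therefore $\max J=L_c$.

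We claim that $J$ has a gap, meaning $J\ne(-\infty,L_c]$, exactly when Eq. (15) fails.

In a gap, $\zeta$ is real with $\zeta'>0$. So $\theta=-\zeta$ satisfies $Q(\theta)<1$ and $\psi(-\theta)<L_c$. The second inequality excludes $\theta<\theta_*$, and the first excludes $\theta_*\le\theta\le\lambda_{\min}$. Hence Eq. (15) fails.

Conversely, suppose $Q(\theta)<1$ for some $\theta>\lambda_{\min}$. Then $m(-\theta)\ge1-\sqrt{Q(\theta)}>0$ and $\psi'(-\theta)>0$. So $\psi$ has a local inverse near $\psi(-\theta)$ that is real on the real axis and preserves the upper half-plane.

For $\mathrm{Im}\,L>0$, any root of $\psi(z)=L$ in the upper half-plane is a fixed point of

$$z\mapsto\big(1/L+\langle(\lambda+z)^{-1}\rangle\big)^{-1}.$$

This is a holomorphic self-map of the half-plane other than the identity, so it has at most one fixed point. The local inverse is therefore $\zeta$, and $\psi(-\theta)\notin J$. This point is not in $(L_c,\infty)$, where $\zeta>-\theta_*$. So it lies in a gap.

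Let $\ell_0<\dots<\ell_{2d}=L_c$ be the finite endpoints of $J$. The Martin function is

$$M(L)=\mathrm{Re}\int_{L_c}^L\frac{P(\ell)\,d\ell}{2\sqrt{\prod_j(\ell-\ell_j)}}, \tag{S.29}$$

where $P$ is monic of degree $d$ and makes the integral over each gap vanish. In particular, $M$ is uniformly continuous and $M=\mathrm{Re}\sqrt L+O(1)$.

The function $M-\mathrm{Re}\sqrt{L-L_c}$ is bounded and harmonic off $(-\infty,L_c]$. Its boundary values vanish on $J$ and are positive in the gaps. So $\kappa\le\sqrt c$, with equality exactly when there is no gap.

Finally, the energy identity shows that $H(L)/L$ is a Stieltjes function. It vanishes at infinity and equals $C_0$ at zero. Therefore

$$\frac{H(L)}L=\int_J\frac{\rho(d\ell)}{L-\ell},\qquad\rho(d\ell)=\frac{\mathrm{Im}\,H(\ell+i0)}{\pi|\ell|}\,d\ell,\qquad\int_J\frac{\rho(d\ell)}{|\ell|}=C_0. \tag{S.30}$$

### S4.2 Two growth estimates

Let $s(t,L)$ solve $s''=Lk^2s$ with $s(0)=0$ and $s'(0)=1$. We show that, for each fixed $L_0\ge0$ and as $t\to\infty$,

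$$\log s(t,L_0)\le\tfrac12\log t+S(t)M(L_0)+O(1), \tag{S.31a}$$

$$\log\varphi(t,L_0)\le\tfrac12\log t-S(t)M(L_0)+o(\log t). \tag{S.31b}$$

**The growing solution.** Set $G(L)=s(t,L)\varphi(t,L)$. The Wronskian gives $1/G=s'/s-\varphi'/\varphi$. For $\mathrm{Im}\,L>0$, both terms have positive imaginary part. For the first this follows from $\mathrm{Im}(s'\bar s)=\mathrm{Im}\,L\int_0^tk^2|s|^2$, and for the second from the energy identity. So $G$ is a Stieltjes function.

The functions $s$ and $\varphi+Hs$ are entire in $L$ and real on the real axis. Hence $G$ is analytic on $\Omega$, and its measure has density $s^2\,\mathrm{Im}\,H/\pi$ on $J$. Since $G(0)=t$,

$$\int_Js(t,\ell)^2\rho(d\ell)\le t. \tag{S.32}$$

Next, the combinations $a_\pm=s'\pm\sqrt L\,ks$ satisfy

$$a_\pm'=\pm\sqrt L\,k\,a_\pm\pm\frac{k'}{2k}(a_+-a_-).$$

Gronwall's inequality gives $|s(t,L)|\le K_t\exp(S(t)\,\mathrm{Re}\sqrt L)$. So $\log|s|-SM$ is subharmonic and bounded above on $\Omega$. Let $\omega$ be the harmonic measure of $\Omega$ at $L_0$. The maximum principle, Jensen's inequality and Eq. (S.32) give

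$$2\log s(t,L_0)-2SM(L_0)\le\int_J\log s^2\,d\omega\le\log t+\int_J\log\frac{d\omega}{d\rho}\,d\omega.$$

The last integral does not depend on $t$. It is finite because both densities are positive and continuous apart from finitely many points, and behave as powers at those points and at infinity. This proves Eq. (S.31a).

**The decaying solution.** Divide the energy identity at $t=0$ by $L$, take imaginary parts, and use Eq. (S.30). The result is

$$\int_0^\infty|\varphi'|^2=|L|^2\int_J\frac{\rho(d\ell)}{|L-\ell|^2}.$$

Let $\Omega_\epsilon=\{L:\mathrm{dist}(L,J)>\epsilon\}$, with $\epsilon<|L_c|$. On this set the right side is at most $K_\epsilon(1+|L|)^3$. So for $t\ge1$, Cauchy–Schwarz gives $|\varphi(t,L)|\le K_\epsilon\sqrt t\,(1+|L|)^2$. The bound extends to real $L\in\Omega_\epsilon$ by continuity.

For fixed $t$, consider the subharmonic function

$$U(L)=\log|\varphi(t,L)|+S(t)M(L)-2\log|L-L_c|.$$

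On $\Omega_\epsilon$ it is at most $O(1+\sqrt{|L|})$. On the boundary it is at most $\frac12\log t+K_\epsilon+\delta_\epsilon S(t)$, where $\delta_\epsilon=\sup_{\partial\Omega_\epsilon}M$ tends to zero with $\epsilon$.

It is also bounded above on the positive axis. There, Eq. (M.28) and $m\le1/z$ give $zp\ge z^2k/(z+\lambda_{\max})\ge(z-\lambda_{\max})k$. Moreover $L\le z(z+\lambda_{\max})$. Hence $\varphi(t,L)\le\exp(-S(t)(\sqrt L-2\lambda_{\max}))$.

The remaining real points of $\Omega_\epsilon$ form a bounded set. The Phragmén–Lindelöf theorem, applied in each half-plane, now shows that $U$ is bounded above on $\Omega_\epsilon$. So $U(L_0)$ is at most its supremum on the boundary. Since $S=O(\log t)$ and $\epsilon$ is arbitrary, Eq. (S.31b) follows.

### S4.3 Proof of Theorem 4

At $L_0=0$ we have $s=t$ and $\varphi=1$. Equation (S.31) becomes

$$\tfrac12\log t-O(1)\le S(t)M(0)\le\big(\tfrac12+o(1)\big)\log t,$$

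which proves Eq. (14).

Suppose Eq. (15) holds. There is no gap, so $S(T)\ge\sqrt c\log T-O(1)$. Combining this with Eq. (M.25),

$$\int_1^T\big(tk-\sqrt c\big)^2\frac{dt}t=\int_1^Ttk^2\,dt-2\sqrt c\int_1^Tk\,dt+c\log T\le O(1).$$

Since $tk$ is Lipschitz in $\log t$, it converges to $\sqrt c$. Then $C(t)=\int_t^\infty k^2\sim c/t$. This proves part (a).

For part (b), we have already shown that $\kappa<\sqrt c$. Suppose $tk$ converges, necessarily to $\kappa$. Fix $L>0$ and put $\alpha=\sqrt{1/4+\kappa^2L}$. The positive function $y=ts'/s$ obeys $ty'=y-y^2+L(tk)^2$, so $y\to\frac12+\alpha$. Therefore

$$s=t^{1/2+\alpha+o(1)},\qquad\varphi=s\int_t^\infty s^{-2}=t^{1/2-\alpha+o(1)}.$$

The two parts of Eq. (S.31) force $\kappa M(L)=\alpha$ for every $L>0$. Harmonic functions that are symmetric under conjugation and agree on a real interval coincide. So $M=\mathrm{Re}\sqrt{L+1/(4\kappa^2)}$, and $J$ has no gap. This is a contradiction.

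Finally, the derivative of $tC$ with respect to $\log t$ is $tC-(tk)^2$, which is uniformly continuous in $\log t$. If $tC$ converged, this derivative would tend to zero, and $tk$ would converge too. ∎

### S4.4 Two examples

For two synapses with correlation $r\neq0$, the eigenvalues are $1\pm r$. By Hölder's inequality, the minimum of $Q$ between them is

$$\frac{\big((1+r)^{2/3}+(1-r)^{2/3}\big)^3}{8r^2}.$$

Above $\lambda_{\max}$ we always have $Q>1$. So the rescaled error oscillates exactly when $(1+r)^{2/3}+(1-r)^{2/3}<2|r|^{2/3}$, that is, for $|r|$ above approximately 0.85.

For the second example, let $n$ be a power of two. Take Hadamard eigenvectors, and eigenvalues with mean 1 in geometric progression with ratio $1+n^{-1/2}$. These inputs are homogeneous. Every $\theta\in[\lambda_{\min},\lambda_{\max}]$ lies within $\theta/\sqrt n$ of an eigenvalue, so Eq. (15) holds. Hence $\kappa=\sqrt c\ge1/(2\sqrt{\lambda_{\min}})$, while $\lambda_{\min}\le n(1+n^{-1/2})^{1-n}\to0$.

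## S5 Drifting targets

Here we prove Theorem 5. Since $C'\le q-\lambda_{\min}^2C^2$, the function $C$ is bounded. So are $k$ and $k'$, and by Eq. (12) so is $p$ for each $z$.

Let $\gamma=0$. Averaging $C'=q-k^2$ over time gives $\overline{k^2}=q$. Averaging Eq. (11) then gives

$$\overline{p^2}=\frac qz\Big(\frac1{m(z)}-1\Big).$$

As $z\to0$, the right side tends to $q\langle1/\lambda\rangle$. By Eq. (12), $p/C\to1$ uniformly in time. This proves part (a).

Let $\gamma>0$. We have $zp^2-2\gamma p\ge-\gamma^2/z$. Averaging Eq. (11) shows that the lower limit of the time average of $k^2$ is at least $m(z)(q-\gamma^2/z)$, for every $z>0$. Averaging $C'=q-2\gamma C-k^2$ gives the bound in Eq. (17).

Now suppose $C$ converges. Since $C'$ is Lipschitz, it tends to zero, so $k$ has a limit $k_\infty$. By the bound just proved, $k_\infty>0$. For each $z$, the bounded solution $p$ converges to a root $p_\infty(z)$ of

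$$zp^2-2\gamma p+q-k_\infty^2/m(z)=0,$$

because at late times it can cross any level that is not a root in only one direction.

The function $p_\infty$ is continuous in $z$. Indeed, $\Pi\le k$ is bounded, and a small change in $z$ changes the norm $(\cdot,\cdot)_F$, and hence $\Pi$, by a factor close to 1 uniformly in time.

For small $z$, Eq. (12) gives $p_\infty<\gamma/z$. For large $z$ the two roots have opposite signs and $p_\infty\ge0$, so $p_\infty>\gamma/z$. Hence $p_\infty=\gamma/z$ for some $z$, and at that point $k_\infty^2=m(z)(q-\gamma^2/z)$. Together with the lower bound, this shows that $k_\infty^2$ equals the maximum in Eq. (17). The limit of $C$ is therefore $C_\infty$. ∎
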